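# Existence and phase structure of signed and infinitely divisible histogram limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coherent systems of random signed histograms, on a directed family of finite partitions that generates the Borel sets of a Polish space. A limit of such a system is a random bounded signed measure. It splits into an absolutely-continuous, a fixed-atomic, a continuous-singular and a random-atomic component. Sharpening Kleijn's phase theorem, we give a necessary and sufficient condition for the absence of each component. Our main result replaces complete randomness by infinite divisibility, without assumptions of independence, symmetry or moments. Given continuity in probability and bounded drifts, a single function $\Lambda$, built from the finite-dimensional covariances and Lévy measures, decides whether the limit exists, and $e^{-\Lambda}$ is then the Laplace transform of its singular mass. Finally, two-dimensional marginals on Borel sets determine which components of a limit vanish, whereas on $(0,1]$ marginals of no fixed dimension determine whether a signed limit exists.

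## 1 Introduction

A random measure on a space $\mathscr X$ is often specified through finite-dimensional data. For each finite partition $\alpha$ in a directed family, one prescribes the law of a *random histogram*,
$$
\Phi_\alpha=\bigl(\Phi(A):A\in\alpha\bigr)\sim\Pi_\alpha ,
$$
compatibly with the merging of cells. Two questions arise. Does a random measure $\Phi$ with these histograms exist? If so, does it have a density, does it have atoms, and does it have a part that is singular but not atomic?

For positive histograms on Polish spaces, existence is settled by Harris's extension theorem (Kallenberg, 2017, theorem 2.15) and by the mean-measure condition of Orbanz (2011). Passeggeri (2024) proves an extension theorem for signed set functions, in which almost-sure bounded variation is one of the conditions. Conditions for absolute continuity of random probability measures appear in Berti, Pratelli and Rigo (2013).

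Kleijn (2024) treats both questions together. His phase theorem (theorem 5.4; our numbering follows the version of May 2025) describes limits of probability histograms under a uniform-integrability or a tightness condition, with or without complete randomness. The completely random cases rest on Kingman (1967), whose theorem was extended to signed measures by Hellmund (2009) and Passeggeri (2024).

Infinite divisibility is the natural way to admit dependence between cells. The positive case is classical (Kallenberg, 2017, chapter 3), but in the signed case small jumps can cancel. Gaussian random measures are studied by Horowitz (1986), and Lévy–Khintchine-type representations of random signed measures by Jacob and Oliveira (1995). Criteria are known for paths in Orlicz spaces, in the symmetric case (Norvaiša and Samorodnitsky, 1994; Braverman and Samorodnitsky, 1998), and for Lévy measures on $L^p$, $1<p<\infty$ (van Neerven and Riedle, 2024). Such spaces of densities exclude the singular phases. Closest to our method is Basse-O'Connor and Rosiński (2013). They give sufficient and necessary conditions for finite variation of mixed moving averages with stationary increments, which match under extra assumptions.

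Throughout this paper $\mathscr X$ is Polish. (Kleijn states his two dominated cases for Hausdorff spaces, and we do not pursue that generality.) After the preparations of section 2, theorem 3.3 gives a phase theorem for arbitrary signed systems. Its conditions are necessary and sufficient, and it weakens complete randomness to pairwise independence. Its proof uses only classical tools.

The main result is theorem 4.4. For infinitely divisible $\Pi_\alpha$ with Lévy–Khintchine triplets $(b_\alpha,\Sigma_\alpha,\nu_\alpha)$, it considers
$$
\Lambda(u)=\inf_{Q}\,\sup_{\alpha}\Biggl\{\sum_{A\in\alpha}\frac{\Sigma_\alpha(A,A)}{Q(A)}
+\int\Bigl(1-\exp\Bigl(-u\sum_{A\in\alpha}\frac{y(A)^2}{Q(A)+|y(A)|}\Bigr)\Bigr)d\nu_\alpha(y)\Biggr\},\tag{1}
$$
where $Q$ ranges over bounded positive measures. A limit exists if and only if the system is continuous in probability, the drifts are bounded and $\Lambda(0+)=0$. In that case $\Lambda$ is the Laplace exponent of the singular mass, and both singular components are absolutely convergent Poisson sums. The proof identifies all Lévy measures on the space of bounded signed measures. For symmetric $p$-stable systems it reveals a phase transition at $p=1$.

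In section 5 we ask whether, as for probability histograms, low-dimensional marginals suffice. For the phase of a signed limit, two-dimensional marginals on Borel sets do (theorem 5.1). For existence, no fixed dimension does (theorem 5.3), so the mean-measure condition has no signed analogue of finite order.

## 2 Limits of signed histogram systems

We fix notation, introduce the functional that appears in (1), and record the existence criterion in the form we need.

### 2.1 Measures, partitions and histograms

Let $\mathscr X$ be a Polish space with Borel $\sigma$-algebra $\mathscr B$. Let $M(\mathscr X)$ be the space of bounded signed Borel measures, with total-variational norm $\|\cdot\|$, positive cone $M_+(\mathscr X)$, and the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(B)$.

Let $\mathscr A$ be a set of finite Borel partitions, directed by refinement, that *resolves* $\mathscr X$. This means that the algebra $\mathscr R=\bigcup_\alpha\sigma(\alpha)$ generates $\mathscr B$. A histogram $y\in\mathbb R^\alpha$ is viewed as an additive function on $\sigma(\alpha)$, with norm $\|y\|=\sum_{A\in\alpha}|y(A)|$. The histogram of $\mu$ is denoted $\mu_\alpha$.

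Laws $\Pi_\alpha$ on $\mathbb R^\alpha$ form a *coherent system* if summation over cells maps $\Pi_\beta$ to $\Pi_\alpha$ whenever $\beta$ refines $\alpha$. A *limit* is a law $\Pi$ on $M(\mathscr X)$ such that $\Phi\sim\Pi$ has $\Phi_\alpha\sim\Pi_\alpha$ for all $\alpha$. By the monotone class theorem there is at most one limit. It is automatically Radon for the tight topology, in which $M(\mathscr X)$ is a Souslin space (Bogachev, 2007, chapters 6–8). With a limit we associate the measure
$$
Q_0(B)=\mathrm E\,\frac{|\Phi|(B)}{1+\|\Phi\|}.\tag{2}
$$
If $Q_0(B_n)\to0$, then $|\Phi|(B_n)\to0$ in probability.

A *resolving sequence* is a refining sequence $(\gamma_n)$ of finite Borel partitions that generates $\mathscr B$. The cells $A_n(x)\in\gamma_n$ containing $x$ then decrease to $\{x\}$. Since $\mathscr B$ is countably generated, every cofinal subset of $\mathscr A$ contains a resolving sequence. Hence a net indexed by $\mathscr A$ in a metric space converges to a given point if it does so along all resolving sequences in $\mathscr A$. We use this without further mention.

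### 2.2 Quadratic-to-linear functionals

Let $F(s,q)=s^2/(q+|s|)$ for $s\in\mathbb R$, $q\ge0$, with $F(0,0)=0$. For $Q\in M_+(\mathscr X)$ and $\mu$ with Lebesgue decomposition $\mu=hQ+\mu^\perp$, define
$$
H_\alpha(y|Q)=\sum_{A\in\alpha}F\bigl(y(A),Q(A)\bigr),\qquad
H(\mu|Q)=\int\frac{h^2}{1+|h|}\,dQ+\|\mu^\perp\| .
$$

**Lemma 2.1.**

*(i.) $H_\alpha(\mu_\alpha|Q)$ increases under refinement and tends to $H(\mu|Q)$ along every resolving sequence.*

*(ii.) $\|\mu\|^2/(Q(\mathscr X)+\|\mu\|)\le H(\mu|Q)\le\|\mu\|$, and likewise for histograms.*

*(iii.) $H(\mu|Q)$ is decreasing in $Q$, and $H(\mu|tQ)\downarrow\|\mu^\perp\|$ as $t\to\infty$.*

**Proof.** The function $s^2/(1+|s|)$ is convex, so $F$ is convex and positively homogeneous, hence subadditive. It is also $1$-Lipschitz in each variable. Let $f,g$ be the densities of $\mu,Q$ with respect to $m=|\mu|+Q$. Then $H(\mu|Q)=\int F(f,g)\,dm$, and $H_\alpha(\mu_\alpha|Q)$ is the same integral with $f,g$ replaced by their averages over cells. Subadditivity and martingale convergence give (i.).

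The lower bound in (ii.) is (i.) for $|\mu|$ and the trivial partition. The remaining assertions follow from $F(s,q)\le|s|$, monotonicity in $q$ and dominated convergence. $\Box$

### 2.3 Existence of signed limits

Consider the conditions
$$
\text{the laws of } y(B_n) \text{ tend to } \delta_0 \text{ whenever } B_n\in\mathscr R,\ B_n\downarrow\varnothing;\tag{P-cont}
$$
$$
\lim_{r\to\infty}\,\sup_\alpha\,\Pi_\alpha(\|y\|>r)=0.\tag{P-norm}
$$
The next proposition is a variant of theorem 2.7 of Passeggeri (2024), which uses a countable ring and almost-sure continuity. We derive it from Harris's theorem: a process $\eta\ge0$ on $\mathscr R$ agrees almost surely on each set with a random bounded measure, if it is almost surely additive on each disjoint pair and $\eta(B_n)\to0$ in probability whenever $B_n\downarrow\varnothing$.

**Proposition 2.2.** *A coherent system has a limit if and only if (P-cont) and (P-norm) hold.*

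**Proof.** Necessity is clear. Conversely, Kolmogorov's theorem gives a process $\xi$ on $\mathscr R$, almost surely additive on each disjoint pair, with histogram laws $\Pi_\alpha$. For $B\in\sigma(\alpha)$ let $V_\alpha(B)=\sum_{A\in\alpha,\,A\subset B}|\xi(A)|$. This net increases and is bounded in probability. So it converges in probability to a finite $V(B)$, as one sees from the convergence of $\mathrm E\arctan V_\alpha(B)$.

The process $V$ is additive and $V\ge|\xi|$. Summing $|\xi(A)|\le|\xi(A\cap B)|+V(A\setminus B)$ over $A\in\alpha$ gives, for every $B\in\mathscr R$,
$$
V(B)\le\sum_{A\in\alpha}|\xi(A\cap B)|+V(\mathscr X)-V_\alpha(\mathscr X).
$$
Taking $\alpha$ fine and then using (P-cont), we find $V(B_n)\to0$ in probability when $B_n\downarrow\varnothing$. Apply Harris's theorem to $V$ and $V-\xi$, and subtract. $\Box$

**Remark 2.3.** Theorem 8.1 of Kleijn (2024) assumes (P-norm) and a condition (P2-signed), and remark 8.2 there leaves their necessity open. Condition (P2-signed) asks for compacta $\hat K$, in a Polish refinement of $\mathscr X$ with the same Borel sets, such that $\sum_{A\cap\hat K=\varnothing}|y(A)|$ is small in probability, uniformly in $\alpha$. If a limit exists, this sum is at most $|\Phi|(\mathscr X\setminus\hat K)$, and $Q_0$ is Radon on the refinement. So both conditions are necessary.

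## 3 Phase structure of signed histogram limits

A limit may display several kinds of behaviour at once, so we attach Kleijn's four names to components of the limit.

### 3.1 The four components

Let $\rho$ be a $\sigma$-finite measure on $M(\mathscr X)$. We call $Q\in M_+(\mathscr X)$ a *control measure* for $\rho$ if $Q(B)=0$ implies $|\mu|(B)=0$ for $\rho$-almost all $\mu$. Formula (2), with a finite measure equivalent to $\rho$, provides one.

Let $\mu^s$ be the $Q$-singular part of $\mu$. Write
$$
\mu-\mu^s=\mu^{ac}+\mu^{fa},\qquad\mu^s=\mu^{cs}+\mu^{ra},
$$
where in each sum the first term is non-atomic and the second is purely atomic. These are the *absolutely-continuous, fixed-atomic, continuous-singular* and *random-atomic* components. The maps $\mu\mapsto\mu^\bullet$ are linear contractions, and they are measurable (Dubins and Freedman, 1964).

**Lemma 3.1.** *For each fixed $\sigma\in M(\mathscr X)$, we have $\mu^s\perp\sigma$ for $\rho$-almost all $\mu$. Consequently, up to $\rho$-null sets the components do not depend on $Q$, and for every $Q'\in M_+(\mathscr X)$ we have $H(\mu|Q')\ge\|\mu^s\|$ almost everywhere.*

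**Proof.** The $Q$-dominated part of $\sigma$ is singular to $\mu^s$. The rest of $\sigma$ is carried by a $Q$-null set, which almost no $|\mu|$ charges. This proves the first assertion.

It follows that $\mu^s$ is almost everywhere the singular part of $\mu$ with respect to $Q+Q'$. This description is symmetric if $Q'$ is also a control measure. For any $Q'$ it gives $\|\mu^s\|\le H(\mu|Q+Q')\le H(\mu|Q')$. $\Box$

To detect the components, fix $t>0$ and give each cell with $y(A)\ne0$ the weights
$$
a_A=\frac{t|y(A)|}{1+t|y(A)|},\qquad d_A=\frac{|y(A)|}{tQ(A)+|y(A)|}.
$$
The first is close to one on heavy cells, and the second on cells of high density. For $\bullet=ac,fa,cs,ra$, let $m^\bullet_{\alpha,t}(y)$ be the sum over $A\in\alpha$ of $|y(A)|$ times, respectively,
$$
(1-a_A)(1-d_A),\qquad a_A(1-d_A),\qquad(1-a_A)d_A,\qquad a_Ad_A .
$$
Note that $m^{cs}_{\alpha,t}+m^{ra}_{\alpha,t}=H_\alpha(\,\cdot\,|tQ)$.

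**Lemma 3.2.** *For every $\mu$, the numbers $m^\bullet_{\gamma_n,t}(\mu_{\gamma_n})$ converge to a limit that does not depend on the resolving sequence $(\gamma_n)$. As $t\to\infty$, this limit tends to $\|\mu^\bullet\|$.*

**Proof.** Let $r$ be the density of the $|\mu|$-dominated part of $Q$, so that $\mu^s$ is the restriction of $\mu$ to $\{r=0\}$. We have $\mu(A_n(x))\to\mu(\{x\})$. By martingale convergence, for $|\mu|$-almost all $x$,
$$
\frac{|\mu(A_n(x))|}{|\mu|(A_n(x))}\to1,\qquad\frac{Q(A_n(x))}{|\mu|(A_n(x))}\to r(x).\tag{3}
$$
The weights of $A_n(x)$ therefore tend to $t|\mu(\{x\})|/(1+t|\mu(\{x\})|)$ and $1/(1+tr(x))$. As $t\to\infty$, these tend to the indicators of the set of atoms and of $\{r=0\}$. Write the sums as $|\mu|$-integrals and use bounded convergence twice. $\Box$

### 3.2 Phases of signed histogram limits

For $u>0$, define
$$
\Psi(u)=\inf_{Q\in M_+(\mathscr X)}\,\sup_\alpha\int\bigl(1-e^{-uH_\alpha(y|Q)}\bigr)\,d\Pi_\alpha(y).
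$$
As in Kleijn (2024), the *weak* topology is the one induced by bounded Borel functions.

**Theorem 3.3.** *A coherent system has a limit if and only if (P-cont) holds and $\Psi(0+)=0$. Let $\Phi\sim\Pi$ be this limit and let $Q$ be a control measure, for instance*
$$
Q_0(B)=\lim_\alpha\int\frac{\sum_{A\subset B}|y(A)|}{1+\|y\|}\,d\Pi_\alpha(y),\qquad B\in\mathscr R .
$$

*(i.) As $\alpha$ refines and then $t\to\infty$, the joint $\Pi_\alpha$-law of the four variables $m^\bullet_{\alpha,t}$ tends to that of the masses $\|\Phi^\bullet\|$. In particular, $\Phi^\bullet=0$ almost surely if and only if*
$$
\lim_{t\to\infty}\lim_\alpha\int1\wedge m^\bullet_{\alpha,t}\,d\Pi_\alpha=0 .
$$

*(ii.) $\Psi(u)=1-\mathrm Ee^{-u\|\Phi^s\|}$. The limit is Radon for the weak (equivalently, the total-variational) topology if and only if $\Psi=0$.*

*(iii.) If the coordinates are pairwise independent under every $\Pi_\alpha$, then $\Phi^{cs}=0$ and $\Phi^{ac}$ is non-random, almost surely.*

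**Proof.** Condition (P-norm) implies $\Psi(0+)=0$, by taking $Q=0$. Conversely, suppose the supremum in the definition of $\Psi$ is below $\epsilon$ for some $u$ and $Q$. By lemma 2.1(ii.) there is an $r$, independent of $\alpha$, such that $\|y\|>r$ implies $uH_\alpha(y|Q)\ge1$. Then $\Pi_\alpha(\|y\|>r)\le2\epsilon$ for all $\alpha$. So proposition 2.2 gives the first assertion. The formula for $Q_0$ follows from (2) and lemma 2.1(i.), and (i.) follows from lemma 3.2.

For any $Q'$, the supremum in the definition of $\Psi$ equals $1-\mathrm Ee^{-uH(\Phi|Q')}$. By lemma 3.1 this is at least $1-\mathrm Ee^{-u\|\Phi^s\|}$, and $Q'=tQ$ attains that bound as $t\to\infty$.

If $\Phi^s=0$, then $\Pi$ is a Borel law on the separable Banach space $L^1(Q)$, so it is Radon in both topologies. Conversely, weakly compact sets are dominated, by the Dunford–Pettis–Grothendieck theorem. A weakly Radon $\Pi$ is therefore carried by the measures dominated by a single $Q'$, and $\Phi^s=0$ by lemma 3.1. This proves (ii.).

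For (iii.), let $T_\alpha=\sum_{A\in\alpha}1\wedge|\Phi(A)|$. Then $\operatorname{Var}T_\alpha\le\mathrm ET_\alpha$ and $T_\alpha\le\|\Phi\|$, so Chebyshev's inequality forces $K=\sup_\alpha\mathrm ET_\alpha<\infty$. Given $B\in\mathscr R$, take a resolving sequence in $\mathscr A$ with $B\in\sigma(\gamma_1)$. For $t\ge1$ put
$$
Z_{n,t}=\sum_{A\in\gamma_n,\,A\subset B}\frac{\Phi(A)}{1+t|\Phi(A)|}=\int_B\frac{d\Phi(x)}{1+t|\Phi(A_n(x))|}.
$$
The square of each term is at most $(1\wedge|\Phi(A)|)/t$, so $\operatorname{Var}Z_{n,t}\le K/t$.

As $n\to\infty$ and then $t\to\infty$, $Z_{n,t}$ tends to $(\Phi^{ac}+\Phi^{cs})(B)$. Fatou's lemma, applied to the squared difference of two independent copies, shows that this limit is almost surely constant. Letting $B$ range over a countable generating algebra, we see that $\Phi^{ac}+\Phi^{cs}$ is a fixed measure $\sigma$. Since $\Phi^{cs}\ll|\sigma|$, lemma 3.1 gives $\Phi^{cs}=0$. $\Box$

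For probability histograms, (P-norm) is trivial, (P-cont) is the mean-measure condition, and the mean measure is a control measure. Part (ii.) then covers Kleijn's dominated cases. Part (iii.), applied before normalization, gives the decompositions in his two atomic cases.

## 4 Existence and phases of infinitely divisible histogram limits

The conditions of theorem 3.3 involve the laws $\Pi_\alpha$ themselves. Infinitely divisible laws are rarely available in closed form, and are given instead by Fourier transforms
$$
z\mapsto\exp\Bigl(i\langle z,b_\alpha\rangle-\tfrac12\langle z,\Sigma_\alpha z\rangle+\int\bigl(e^{i\langle z,y\rangle}-1-i\langle z,y\rangle1_{\{\|y\|\le1\}}\bigr)d\nu_\alpha(y)\Bigr).
$$
A coherent system of such laws is called *infinitely divisible*. We determine its existence and phases from the triplets. Images of Lévy measures are always taken with the origin removed.

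### 4.1 Poisson sums of signed measures

The following bound is of the type studied by Marcus and Rosiński (2001). Its constants do not depend on the partition.

**Lemma 4.1.** *Let $\gamma$ be a finite Borel partition and $\rho$ a measure on $\mathbb R^\gamma\setminus\{0\}$ with $J=\int H_\gamma(y|Q)\,d\rho<\infty$. The compensated sum $Y$ of a Poisson process with intensity $\rho$ satisfies*
$$
\mathrm E\|Y\|\le\bigl(2Q(\mathscr X)J\bigr)^{1/2}+4J .
$$

**Proof.** Let $J_A=\int F(y(A),Q(A))\,d\rho$. We have $s^2\le2qF(s,q)$ if $|s|\le q$, and $|s|\le2F(s,q)$ otherwise. Split $Y(A)$ accordingly. The first part has variance at most $2Q(A)J_A$, and the second has absolute mean at most $4J_A$. Sum over $A$ and use the Cauchy–Schwarz inequality. $\Box$

For a measure $\nu$ on $M(\mathscr X)\setminus\{0\}$, consider the condition
$$
\int1\wedge H(\mu|Q)\,d\nu(\mu)<\infty\quad\text{for some }Q\in M_+(\mathscr X).\tag{P-Lévy}
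$$
By lemma 2.1(ii.) it implies $\int1\wedge\|\mu\|^2\,d\nu<\infty$.

**Proposition 4.2.** *Let $\nu$ satisfy (P-Lévy), and let $(\mu_j)$ be a Poisson process with intensity $\nu$. As $\epsilon\downarrow0$,*
$$
S_\epsilon=\sum_{\|\mu_j\|>\epsilon}\mu_j-\int_{\epsilon<\|\mu\|\le1}\mu\,d\nu(\mu)
$$
*(the integral taken setwise) converges in total variation, in probability, to a random signed measure $S$. For every finite Borel partition $\gamma$, $S_\gamma$ is infinitely divisible without Gaussian part, and its Lévy measure is the image of $\nu$.*

**Proof.** Let $J_\epsilon=\int_{\|\mu\|\le\epsilon}H(\mu|Q)\,d\nu$, which tends to zero with $\epsilon$. For $\delta<\epsilon\le1$, lemmas 4.1 and 2.1(i.) and monotone convergence along a resolving sequence give
$$
\mathrm E\|S_\delta-S_\epsilon\|\le\bigl(2Q(\mathscr X)J_\epsilon\bigr)^{1/2}+4J_\epsilon .
$$
So a subsequence converges almost surely in norm. Its limit $S$ has measurable evaluations, and $\mathrm E\|S-S_\epsilon\|\to0$. By dominated convergence, $S_\gamma$ has Fourier transform
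$$
\exp\int\bigl(e^{i\langle z,\mu_\gamma\rangle}-1-i\langle z,\mu_\gamma\rangle1_{\{\|\mu\|\le1\}}\bigr)d\nu(\mu).\qquad\Box
$$

### 4.2 The Lévy measure of a limit

For the converse we have to produce the measure $Q$. Steps 2 and 3 below adapt the cotype-two and integrability arguments of Basse-O'Connor and Rosiński (2013), and step 3 uses a stopping argument in the manner of Hoffmann-Jørgensen. Step 4 obtains $Q$ as the variation of an expected square function.

**Proposition 4.3.** *Let $\Phi$ be the limit of an infinitely divisible system. Then $\Phi$ has the law of*
$$
\lambda+\Gamma+S.\tag{4}
$$
*Here $\lambda\in M(\mathscr X)$ is fixed, $S$ is as in proposition 4.2 for some $\nu$ and $Q$ that satisfy (P-Lévy), and $\Gamma=gQ$ is an independent centred Gaussian random measure with $\mathrm E\int g^2dQ<\infty$.*

**Proof.** *Step 1: choice of partitions.* Every Borel set can be approximated in $Q_0$-measure by sets in $\mathscr R$. Since infinite divisibility is preserved by linear maps and weak limits, all vectors $(\Phi(B_1),\dots,\Phi(B_m))$ with Borel $B_i$ are infinitely divisible.

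By the Borel isomorphism theorem, we may identify $(\mathscr X,\mathscr B)$ with a compact zero-dimensional metrizable space. Let $\mathscr C$ be its countable algebra of clopen sets, and choose a refining sequence with $\bigcup_n\sigma(\gamma_n)=\mathscr C$. By compactness, every additive $\mu$ on $\mathscr C$ with $\|\mu\|:=\sup_n\|\mu_{\gamma_n}\|<\infty$ extends uniquely to an element of $M(\mathscr X)$.

The infinitely divisible process $(\Phi(C):C\in\mathscr C)$ has a covariance $\Sigma$ and a $\sigma$-finite Lévy measure $\nu$ on $\mathbb R^{\mathscr C}\setminus\{0\}$, which project to the Gaussian covariances and Lévy measures of its marginals (Rosiński, 2018, theorem 2.8). Let $\Gamma$ be a centred Gaussian process on $\mathscr C$ with covariance $\Sigma$. For disjoint $C,C'$ the variable $\Phi(C\cup C')-\Phi(C)-\Phi(C')$ vanishes, and so do its Gaussian part and Lévy measure. Hence $\Gamma$ is almost surely additive, and $\nu$ is carried by additive functions.

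*Step 2: the square function is finite.* Let $(\mu_j)$ be a Poisson process with intensity $2\nu$ and let $(\varepsilon_j)$ be random signs, independent of each other and of $\Gamma$. If $\Phi'$ is an independent copy of $\Phi$, then $(\Phi-\Phi')_{\gamma_n}$ has the law of the histogram
$$
W_n(A)=\sqrt2\,\Gamma(A)+\sum_j\varepsilon_j\mu_j(A),\qquad A\in\gamma_n .
$$
Define
$$
R_n=\sum_{A\in\gamma_n}\Bigl(2\Sigma(A,A)+\sum_j\mu_j(A)^2\Bigr)^{1/2}.
$$
By the triangle inequality in Hilbert space, $R_n$ increases to some $R\le\infty$.

Conditionally on $(\mu_j)$, the fourth moment of $W_n(A)$ is at most three times its squared variance. By the inequalities of Hölder and Minkowski, $\|W_n\|$ therefore has conditional mean at least $R_n/\sqrt3$ and conditional second moment at most $R_n^2$. The Paley–Zygmund inequality yields
$$
\mathrm P(R_n>r)\le12\,\mathrm P\bigl(\|W_n\|>r/4\bigr)\le12\,\mathrm P\bigl(\|\Phi-\Phi'\|>r/4\bigr).
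$$
So $R<\infty$ almost surely. Minkowski's inequality also gives $\sum_j\|\mu_j\|^2\le R^2$. Hence $\nu$ is carried by $M(\mathscr X)$, and $\nu(\|\mu\|>\epsilon)<\infty$ for every $\epsilon>0$.

*Step 3: integrability.* Choose $r$ with $\mathrm P(R>r)\le\frac12$, and put
$$
Z(C)=\Bigl(\sum_{\|\mu_j\|\le1}\mu_j(C)^2\Bigr)^{1/2}.
$$
We claim that $\sum_{A\in\gamma_n}\mathrm EZ(A)\le2(r+1)$ for every $n$.

For a finite configuration $\omega$ of measures of norm at most one, let $T(\omega)=\sum_{A\in\gamma_n}(\sum_{\mu\in\omega}\mu(A)^2)^{1/2}$. The functional $T$ is increasing and subadditive, and adding one point raises it by at most one. Realize the points with $\epsilon<\|\mu_j\|\le1$ as the arrivals during $[0,1]$ of a time-homogeneous Poisson process. Cut the arrivals into consecutive blocks, closing a block as soon as its $T$-value exceeds $r$. Every block has $T$-value at most $r+1$.

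The first block closes by time one with probability at most $\frac12$. By the strong Markov property, the number $N$ of blocks closed by time one satisfies $\mathrm P(N\ge k)\le2^{-k}$. So the whole configuration has expected $T$-value at most $(r+1)\mathrm E(N+1)\le2(r+1)$. Letting $\epsilon\downarrow0$ proves the claim.

*Step 4: the measure $Q$.* The function $q(C)=\Sigma(C,C)^{1/2}+\mathrm EZ(C)$ is subadditive on disjoint sets. Since $\sum_{A\in\gamma_n}\Sigma(A,A)^{1/2}$ is a constant bounded by $R$, it is at most $r$. Thus $\sum_{A\in\gamma_n}q(A)\le3r+2$, and
$$
Q(C)=\lim_n\sum_{A\in\gamma_n,\,A\subset C}q(A)
$$
is finite and additive on $\mathscr C$. It defines a $Q\in M_+(\mathscr X)$ with $Q\ge q$ on $\mathscr C$.

Write $Z(A)=\sum_{\|\mu_j\|\le1}\mu_j(A)^2/Z(A)$, with $0/0=0$. Mecke's formula for Poisson processes and Jensen's inequality give
$$
\begin{aligned}
Q(A)\ge\mathrm EZ(A)&=2\int_{\|\mu\|\le1}\mathrm E\,\frac{\mu(A)^2}{(Z(A)^2+\mu(A)^2)^{1/2}}\,d\nu(\mu)\\
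&\ge2\int_{\|\mu\|\le1}\frac{\mu(A)^2}{\mathrm EZ(A)+|\mu(A)|}\,d\nu(\mu)
\ge2\int_{\|\mu\|\le1}F\bigl(\mu(A),Q(A)\bigr)\,d\nu(\mu).
\end{aligned}
$$
Sum over $A\in\gamma_n$ and let $n\to\infty$. By lemma 2.1(i.), $\int_{\|\mu\|\le1}H(\mu|Q)\,d\nu\le\frac12Q(\mathscr X)$. Together with step 2, this proves (P-Lévy).

*Step 5: Gaussian part and drift.* Since $\Sigma(A,A)\le Q(A)^2$, almost surely $\Gamma$ vanishes on all $Q$-null cells. The functions $g_n=\sum_{A\in\gamma_n}1_A\Gamma(A)/Q(A)$ then form a martingale on $(\mathscr X,Q)$. The integrals $\int g_n^2\,dQ$ increase and have expectation at most $Q(\mathscr X)$. So almost surely $g_n\to g$ in $L^2(Q)$, and $gQ$ is a centred Gaussian random measure that extends $\Gamma$, with $\mathrm E\int g^2dQ\le Q(\mathscr X)$.

Construct $S$ from $\nu$, independently of $\Gamma$. The laws of $\Phi_{\gamma_n}$ and $(\Gamma+S)_{\gamma_n}$ have equal Gaussian parts and Lévy measures, so they differ by a unique translation $\lambda_n$. By uniqueness, the $\lambda_n$ are the histograms of an additive function $\lambda$ on $\mathscr C$. Choose $c$ such that $\|\Phi\|\le c$ and $\|\Gamma+S\|\le c$ each have probability above $\frac12$. Then $\|\lambda_n\|\le2c$, so $\lambda\in M(\mathscr X)$. Uniqueness of limits gives (4). $\Box$

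### 4.3 Phases of infinitely divisible histogram limits

Define $\Lambda:(0,\infty)\to[0,\infty]$ by (1), with $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 4.4.** *Let $\mathscr X$ be Polish and let $\mathscr A$ be a directed set of finite Borel partitions that resolves $\mathscr X$. An infinitely divisible system has a limit if and only if (P-cont) holds and*
$$
\sup_\alpha\|b_\alpha\|<\infty,\qquad\Lambda(0+)=0.\tag{P-div}
$$
*In that case the limit $\Phi$ can be realized in the form (4), the measure $\nu$ projects to every $\nu_\alpha$, and the following hold.*

*(i.) Almost surely,*
$$
\Phi^{cs}=\sum_j\mu_j^{cs},\qquad\Phi^{ra}=\sum_j\mu_j^{ra},
$$
*where the components of $\mu_j$ are taken relative to $\nu$. Both series converge absolutely in total variation and have mutually singular terms.*

*(ii.) $\mathrm Ee^{-u\|\Phi^s\|}=e^{-\Lambda(u)}$ for all $u>0$. In particular, the limit is weakly Radon if and only if $\Lambda=0$.*

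*(iii.) Let $Q$ be any control measure for $\nu$ with which (P-Lévy) holds. For $\bullet\in\{cs,ra\}$,*
$$
-\log\mathrm Ee^{-u\|\Phi^\bullet\|}=\int\bigl(1-e^{-u\|\mu^\bullet\|}\bigr)d\nu=\lim_{t\to\infty}\lim_\alpha\int\bigl(1-e^{-u\,m^\bullet_{\alpha,t}}\bigr)d\nu_\alpha .
$$

**Proof.** We first show that $\Lambda(0+)=0$ implies (P-norm) for the laws $\Pi_\alpha$ translated by $-b_\alpha$. There are $Q$ and $K<\infty$ such that, for all $\alpha$,
$$
\sum_{A\in\alpha}\frac{\Sigma_\alpha(A,A)}{Q(A)}\le K,\qquad\int1\wedge H_\alpha(y|Q)\,d\nu_\alpha\le K .
$$
Split the translated histogram into three parts.

- The Gaussian part has expected norm at most $\sum_A\Sigma_\alpha(A,A)^{1/2}\le(KQ(\mathscr X))^{1/2}$.
- The compensated sum of the jumps of norm at most one is covered by lemma 4.1, with $J\le K$.
- The remaining jumps have expected number at most $(1+Q(\mathscr X))K$, by lemma 2.1(ii.). The first argument in the proof of theorem 3.3, applied to $\nu_\alpha$, shows that $\sup_\alpha\nu_\alpha(\|y\|>r)\to0$ as $r\to\infty$.

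All three parts are thus bounded in probability, uniformly in $\alpha$. By proposition 2.2, conditions (P-cont) and (P-div) are sufficient.

Conversely, suppose a limit exists. Then (P-cont) holds, and we realize $\Phi$ in the form (4). By proposition 4.2 and uniqueness of triplets, $\nu_\alpha$ is the image of $\nu$ and $\Sigma_\alpha$ is the covariance of $\Gamma_\alpha$, for every $\alpha\in\mathscr A$. Enlarge $Q$ by adding $|\lambda|$ and control measures for $\Pi$ and $\nu$. This preserves (P-Lévy), and $\Gamma$ still has a $Q$-density $g$ with $\mathrm E\int g^2dQ<\infty$.

The linear contraction $\mu\mapsto\mu^s$ annihilates $\lambda$, $\Gamma$ and the compensator in $S_\epsilon$. Since $\|\mu^s\|\le H(\mu|Q)$, condition (P-Lévy) gives $\sum_j\|\mu_j^s\|<\infty$ almost surely. Hence $\Phi^s=\sum_j\mu_j^s$.

By lemma 3.1 and Fubini's theorem, $\mu^s\perp\tilde\mu^s$ for $\nu\otimes\nu$-almost all $(\mu,\tilde\mu)$. As $\nu\otimes\nu$ is the second factorial moment measure of the Poisson process, the $\mu_j^s$ are almost surely mutually singular. Taking atomic and non-atomic parts proves (i.). Norms add over mutually singular terms, so Campbell's formula gives
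$$
-\log\mathrm Ee^{-u\|\Phi^\bullet\|}=\int\bigl(1-e^{-u\|\mu^\bullet\|}\bigr)d\nu,\qquad\bullet\in\{s,cs,ra\}.\tag{5}
$$

For any $Q'$, lemmas 2.1(i.) and 3.1 give
$$
\sup_\alpha\int\bigl(1-e^{-uH_\alpha(y|Q')}\bigr)d\nu_\alpha=\int\bigl(1-e^{-uH(\mu|Q')}\bigr)d\nu\ge\int\bigl(1-e^{-u\|\mu^s\|}\bigr)d\nu .
$$
For $Q'=tQ$ and $t\to\infty$, this lower bound is attained, by lemma 2.1(iii.) and dominated convergence. Moreover $\Sigma_\alpha(A,A)\le Q(A)\,\mathrm E\int_Ag^2dQ$, so for $tQ$ the Gaussian term in (1) is at most $t^{-1}\mathrm E\int g^2dQ$. Therefore
$$
\Lambda(u)=\int\bigl(1-e^{-u\|\mu^s\|}\bigr)d\nu .\tag{6}
$$
With (5) and theorem 3.3(ii.), this proves (ii.) and shows that $\Lambda(0+)=0$. By the first part of the proof, the $\|\Phi_\alpha-b_\alpha\|$ are bounded in probability. So are the $\|\Phi_\alpha\|$, and hence the $\|b_\alpha\|$ are bounded. Thus (P-div) is necessary.

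Finally, for $Q$ as in (iii.), $t\ge1$ and $\bullet\in\{cs,ra\}$, we have $m^\bullet_{\alpha,t}(\mu_\alpha)\le H(\mu|Q)$. So (iii.) follows from (5), lemma 3.2 and dominated convergence. $\Box$

Cancellation between jumps is therefore possible only in the dominated components, and no singular mass arises from the accumulation of small jumps.

### 4.4 Gaussian and stable histogram limits

**Example 4.5.** For a centred Gaussian system, $\Lambda$ is identically $0$ or $\infty$. A limit exists if and only if $K=\sup_\alpha\sum_A\Sigma_\alpha(A,A)/Q(A)$ is finite for some $Q$. (Then $\operatorname{Var}y(B)\le KQ(B)$, which gives (P-cont).) The limit is always dominated, a classical fact (cf. Horowitz, 1986).

For white noise on the $n$-th dyadic partition of $(0,1]$, the sum is at least $2^n/Q(\mathscr X)$, so there is no limit. Corollary 8.14 of Kleijn (2024), which asserts existence for all diagonal covariances, therefore does not hold as stated.

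Next, let $0<p<2$ and let every $\Pi_\alpha$ be symmetric $p$-stable. In polar coordinates $y=r\theta$, $\|\theta\|=1$, we have $d\nu_\alpha=r^{-1-p}dr\,d\sigma_\alpha(\theta)$. Put $f_p(0,q)=0$ and, for $s\neq0$,
$$
f_p(s,q)=\begin{cases}|s|,&p<1,\\ |s|\log(1+|s|/q),&p=1,\\ |s|^pq^{1-p},&p>1.\end{cases}
$$

**Corollary 4.6.** *A symmetric $p$-stable system that satisfies (P-cont) has a limit if and only if, for some $Q\in M_+(\mathscr X)$,*
$$
\sup_\alpha\sum_{A\in\alpha}\int f_p\bigl(\theta(A),Q(A)\bigr)\,d\sigma_\alpha(\theta)<\infty .
$$
*If $p\ge1$, the limit has no singular component.*

**Proof.** Let $J_\alpha=\int_{\|y\|\le1}H_\alpha(y|Q)\,d\nu_\alpha$. Lemma 2.1(ii.) gives $\|\sigma_\alpha\|\le(2-p)(1+Q(\mathscr X))J_\alpha$ and
$$
\Lambda(u)\le\sup_\alpha\Bigl\{uJ_\alpha+\|\sigma_\alpha\|\int_1^\infty(1\wedge ur)\,r^{-1-p}dr\Bigr\}.
$$
So (P-div) holds if and only if $\sup_\alpha J_\alpha<\infty$ for some $Q$.

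For $p<1$ we have $J_\alpha\le\|\sigma_\alpha\|/(1-p)$. For $p=1$ we have $\int_0^1F(rs,q)r^{-2}dr=f_1(s,q)$. For $p>1$, the integral $\int_0^\infty F(rs,q)r^{-1-p}dr$ is a constant multiple of $f_p(s,q)$, and the range $r>1$ contributes at most $\|\sigma_\alpha\|/(p-1)$ in total. This proves the criterion.

Homogeneity of $F$ and $\nu_\alpha$ gives $\Lambda(u)=u^p\Lambda(1)$, while (6) gives $\Lambda(u)=o(u)$ as $u\to\infty$. So $\Lambda=0$ if $p\ge1$. $\Box$

The threshold is sharp. Let $p<1$, let $\kappa$ be a probability measure on the circle, and take as jumps the measures $\pm r\kappa(\cdot-x)$, with intensity $r^{-1-p}dr\,dx$. Condition (P-Lévy) holds with $Q=0$, and Lebesgue measure is a control measure. The sum of the jumps is purely continuous-singular if $\kappa$ is the Cantor measure, and purely random-atomic if $\kappa=\delta_0$.

## 5 Existence and phases from low-dimensional marginals

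For probability histograms, (P-cont) and the vanishing conditions of theorem 3.3(i.) involve only one-dimensional marginals. For signed histograms, our conditions involve all cells at once. We show that this is avoidable for the phase, but not for existence.

### 5.1 Two-dimensional marginals determine the phase

The proof below applies the Horvitz–Thompson estimator of survey sampling at two different sampling rates.

**Theorem 5.1.** *Let $\Phi,\Phi'$ be random bounded signed measures on a Polish space. Suppose that $(\Phi(B_1),\Phi(B_2))$ and $(\Phi'(B_1),\Phi'(B_2))$ have the same law for all disjoint Borel sets $B_1,B_2$. Then, for each of the four components and each Borel set $C$, the variables $\Phi^\bullet(C)$ and $\Phi'^\bullet(C)$ have the same law. In particular, the same components vanish almost surely.*

**Proof.** Let $Q$ be a common control measure and $D$ its set of atoms. The fixed-atomic component is the restriction to $D$, and the other three vanish there. So we may assume that $C\cap D=\varnothing$ and $Q(C)=1$. By the isomorphism theorem for non-atomic measures (Kechris, 1995, theorem 17.41), identify $(C,Q)$ with $(0,1]$ under Lebesgue measure. Let $\gamma_n$ be the dyadic partitions.

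Take independent uniform variables $U_A$, independent of $\Phi$. Let $B_{n,p}$ be the union of the cells $A\in\gamma_n$ with $U_A\le p$, and put $L_{n,p}(\sigma)=\sigma(B_{n,p})/p$. For fixed $\sigma\in M(C)$ and $\eta>0$,
$$
\mathrm E\bigl|L_{n,p}(\sigma)-\sigma(C)\bigr|\le(\eta\|\sigma\|)^{1/2}+2|\sigma|\bigl(\{x:|\sigma(A_n(x))|>\eta p\}\bigr),\tag{7}
$$
$$
\mathrm E\bigl(1\wedge|L_{n,p}(\sigma)|\bigr)\le\eta\|\sigma\|+|\sigma|\bigl(\{x:|\sigma(A_n(x))|\le p/\eta\}\bigr).\tag{8}
$$
In (7), the cells with $|\sigma(A)|\le\eta p$ contribute variance at most $\eta\|\sigma\|$. In (8), at most $\eta\|\sigma\|/p$ cells have $|\sigma(A)|>p/\eta$, and each is selected with probability $p$. In both cases the remaining cells are estimated by first moments.

First let $n\to\infty$ and then $p\downarrow0$. Since $\sigma(A_n(x))\to\sigma(\{x\})$ and $\eta$ is arbitrary, (7) and (8) show that $L_{n,p}(\sigma)$ tends in probability to $\sigma(C)$ if $\sigma$ is non-atomic, and to $0$ if $\sigma$ is purely atomic. (In iterated limits, the error is taken with $\limsup_n$.)

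Next set $p=K2^{-n}$, and let $n\to\infty$ and then $K\to\infty$. By (3), for $|\sigma|$-almost all $x$, the sequence $2^n|\sigma(A_n(x))|$ has a finite limit if $\sigma\ll Q$ and tends to infinity if $\sigma\perp Q$. So now $L_{n,p}(\sigma)$ tends to $\sigma(C)$ in the first case and to $0$ in the second.

Condition on $\Phi$ and use linearity. In probability,
$$
L_{n,p}(\Phi)\to\Phi^{ac}(C)+\Phi^{cs}(C),\qquad L_{n,K2^{-n}}(\Phi)\to\Phi^{ac}(C),\qquad L_{n,1}(\Phi)=\Phi(C).
$$
Each of the three components of $\Phi(C)$ is thus a limit of linear combinations of two of these variables. The sets $B_{n,p}$ are nested in $p$, so these combinations have the same laws for $\Phi$ and $\Phi'$. $\Box$

### 5.2 No fixed dimension determines existence

The construction combines two known phenomena. Distinct characteristic functions can agree on large sets, and low-order intersection probabilities need not control the probability of a union (Linial and Nisan, 1990). For a symmetric measure $\rho$ on $\mathbb R$, write $\psi_\rho(t)=\int(1-\cos ts)\,d\rho(s)$.

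**Lemma 5.2.**

*(i.) There are finite symmetric measures $\rho^0_j,\rho^1_j\ge0$ and pairwise disjoint sets $D_j\subset\mathbb R$, $(j\ge1)$, such that $\psi_{\rho^0_j}=\psi_{\rho^1_j}$ outside $D_j$ and*
$$
\int|s|\,d\rho_j^0\le2^{-j},\qquad\int s^2\,d\rho_j^1\le2^{-j},\qquad\int1\wedge|s|\,d\rho_j^1\ge\tfrac12 .
$$

*(ii.) For every $k\ge1$ there are random sequences $\omega,\omega'\in\{0,1\}^{\mathbb N}$ with the same $k$-dimensional marginals, such that $\sum_j\omega_j<\infty$ and $\sum_j\omega'_j=\infty$ almost surely.*

**Proof.** (i.) Let $h$ be an even Schwartz probability density with compactly supported Fourier transform $\hat h$, scaled so that $\int|s|h(s)\,ds=1$. Let $\chi$ be even, smooth, compactly supported and equal to one near zero. For $0<\delta\le1$, define a real, even Schwartz function $w$ by
$$
\hat w(t)=\chi(\delta t)-\bigl(1-\hat h(t)\bigr)\chi(t/\delta).
$$
Then $\psi_w=1-\hat w$ equals $\psi_h=1-\hat h$ outside a compact subset of $\mathbb R\setminus\{0\}$.

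The inverse transform of $\chi(\delta t)$ has absolute first moment $O(\delta)$. The second term equals $\delta^2v_\delta(t/\delta)$, where the functions $v_\delta(t)=\delta^{-2}(1-\hat h(\delta t))\chi(t)$ are bounded in Schwartz space. Its inverse transform therefore has absolute first moment $\delta^2O(\delta^{-1})$. So, given $j$, we can choose $\delta$ with $\int|s||w(s)|\,ds\le2^{-j}$.

Let $\rho^0,\rho^1$ have densities $w_+$ and $h+w_-$, so that $\psi_{\rho^1}-\psi_{\rho^0}=\psi_h-\psi_w$. Let $\rho^i_j$ be $L$ times the image of $\rho^i$ under $s\mapsto s/L$. This preserves absolute first moments, divides second moments by $L$, and dilates the exceptional compact set by $L$. Also $\int1\wedge|s|\,d\rho^1_j=\int L\wedge|s|\,d\rho^1$, which tends to a limit of at least one as $L\to\infty$. Choosing $L=L_j$ large enough, successively in $j$, gives all the assertions.

(ii.) For $m\ge2$, let $n_0<\dots<n_{k+1}$ be the numbers $0,1,m,2m,\dots,km$, and put $c_i=\prod_{l\ne i}(n_i-n_l)^{-1}$. The $c_i$ alternate in sign. The divided difference $\sum_ic_if(n_i)$ vanishes for polynomials $f$ of degree at most $k$.

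Let $N$ take the values $n_i$ for even $i$, and $N'$ those for odd $i$, with probabilities proportional to $|c_i|$. Then $N$ and $N'$ have the same first $k$ moments, and $N'\ge1$. We have $|c_0|=1/(k!\,m^k)$, and $|c_i|\le1/(m^k(m-1))$ for $i\ge2$. Hence $\mathrm P(N>0)\le k\,k!/(m-1)$.

In a block of $km$ digits, set $N$ (respectively $N'$) uniformly chosen digits equal to one and the others to zero. The probability that $l\le k$ given digits all equal one depends only on the $l$-th factorial moment. By inclusion–exclusion, the $k$-dimensional marginals agree. Concatenate independent blocks with $m=2,4,8,\dots$ and apply the Borel–Cantelli lemma. $\Box$

**Theorem 5.3.** *Let $\mathscr A$ consist of all finite Borel partitions of $(0,1]$, and let $k\ge1$. There are coherent systems $(\Pi_\alpha)$ and $(\Pi'_\alpha)$, both satisfying (P-cont), with $\Pi_\alpha=\Pi'_\alpha$ for every $\alpha$ of at most $k$ cells, such that the first has a limit and the second does not. Both can be chosen infinitely divisible.*

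**Proof.** For $e\in\{0,1\}^{\mathbb N}$, the measure $\rho_e=\sum_j\rho_j^{e_j}$ integrates $1\wedge s^2$. Let $\Pi^e_\alpha$ have Fourier transform
$$
z\mapsto\exp\Bigl(-\sum_{A\in\alpha}|A|\,\psi_{\rho_e}(z_A)\Bigr),\tag{9}
$$
where $|A|$ is the Lebesgue measure of $A$. This system is coherent and satisfies (P-cont). So do its mixtures $\Pi_\alpha$ over $e=\omega$ and $\Pi'_\alpha$ over $e=\omega'$.

Suppose $\alpha$ has at most $k$ cells, and fix $z$. At most $k$ of the disjoint sets $D_j$ contain a coordinate of $z$. So (9) depends on at most $k$ digits of $e$, and $\Pi_\alpha=\Pi'_\alpha$.

If $\sum_je_j<\infty$, then $\int\|y\|\,d\Pi^e_\alpha\le\int|s|\,d\rho_e<\infty$ for all $\alpha$. By Markov's inequality and dominated convergence, $(\Pi_\alpha)$ satisfies (P-norm), so it has a limit.

If $\sum_je_j=\infty$, then $\int1\wedge|s|\,d\rho_e=\infty$. The dyadic histograms are then the increments of a Lévy process whose jumps are almost surely not absolutely summable, so their norms tend to infinity. Hence $(\Pi'_\alpha)$ violates (P-norm).

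For the last assertion, replace $\Pi_\alpha$ by the compound Poisson law $\exp(-1)\sum_{n\ge0}\Pi_\alpha^{*n}/n!$, and likewise $\Pi'_\alpha$. This preserves coherence, (P-cont) and agreement on partitions of at most $k$ cells. The first system has as its limit the sum of a Poisson number of independent copies of the previous limit. The second dominates $\exp(-1)\Pi'_\alpha$, so it still violates (P-norm). $\Box$
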